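\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\Y}{\mathop{\mathbf{Y}\vphantom{a}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Since}{\mathbin{\mathbf{S}}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\vars}{\mathsf{VAR}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\Tall}{\mathcal{T}_{\mathrm{all}}}
\newcommand{\MM}{\mathfrak{M}}
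\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\fo}{\mathit{fo}}
\newcommand{\ar}{\mathit{ar}}
\newcommand{\hyp}{\mathit{hyp}}
\newcommand{\nm}[1]{\mathrm{#1}}
\newcommand{\ghltl}{\textrm{GHyLTL}$_{\mathrm{S+C}}$\xspace}
\newcommand{\hltls}{\textrm{HyperLTL}$_{\mathrm{S}}$\xspace}
\newcommand{\hltlc}{\textrm{HyperLTL}$_{\mathrm{C}}$\xspace}

\title{The Complexity of Generalized HyperLTL with\\
Stuttering and Contexts: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a simpler proof of Regaud and Zimmermann's classification of
generalized HyperLTL with stuttering and contexts. For this logic, and for
HyperLTL extended by just one of the two features, satisfiability is
$\Sigma_1^1$-complete, while model-checking and finite-state satisfiability are
polynomial-time equivalent to truth in second-order arithmetic.

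All upper bounds come from one translation into first-order logic. All lower
bounds come from one translation of arithmetic, in which asynchrony serves only
to compare the lengths of two intervals. As a by-product, the lower bounds hold
with a single proposition and, for model-checking, with a fixed transition
system that has two vertices.
\end{abstract}

\section{Introduction}

Many requirements on a system, notably those on its flow of information, are
statements about several executions at once. They are called
hyperproperties~\cite{CS10}, and HyperLTL~\cite{CFKMRS14} specifies them by
prefixing an LTL formula with quantifiers over traces. The quantified traces
are read in lockstep, which is inadequate for asynchronous systems. We consider
three logics that lift this restriction.
\begin{itemize}
\item In \hltls~\cite{BPS21}, a step takes each trace to the next position at
which one of some given LTL formulas changes its truth value (stuttering).
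\item In \hltlc~\cite{BPS21}, a formula may choose the traces that move, while
the others wait (contexts).
\item \ghltl~\cite{BBST24} has both mechanisms, as well as past operators and
quantifiers at arbitrary places in a formula.
\end{itemize}

Regaud and Zimmermann~\cite{RZ26} determined the complexity of satisfiability,
finite-state satisfiability, and model-checking for all three
(see Table~\ref{tab:results}), and then applied similar methods to asynchronous
HyperLTL~\cite{RZ26b}. Theirs is the only proof of this classification that we
know of.

For the upper bounds, they establish a prenex normal form with the help of
auxiliary traces. They then arithmetize the semantics twice, first for
countable models, using Skolem functions and expansions, and then for
transition systems. For the lower bounds, they implement addition and
multiplication separately in \hltls and in \hltlc. Each implementation of
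multiplication needs its own construction of periodic traces. The one for
\hltlc also needs a number-theoretic argument and four cases, and the one for
\hltls needs a proposition for every number variable. Finally,
$\Sigma_1^1$-hardness is taken from the corresponding theorem for
HyperLTL~\cite{FKTZ25}.

\begin{table}[t]
\centering
\caption{The classification of~\cite{RZ26}. Every row applies to each of
\ghltl, \hltls, and \hltlc. All reductions are polynomial-time many-one
reductions.}
\label{tab:results}
\smallskip\small
\begin{tabular}{lll}
Problem & Complexity & Proved here as\\
\midrule
Satisfiability & $\Sigma_1^1$-complete & Theorem~\ref{thm:sat}\\
Model-checking & equivalent to truth in second-order arithmetic
 & Theorem~\ref{thm:mc}\\
Finite-state satisfiability & equivalent to truth in second-order arithmetic
 & Theorem~\ref{thm:fss}
\end{tabular}
\end{table}

\subsection*{Our Contributions}

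We derive the whole of Table~\ref{tab:results} from two translations and
textbook logic. No earlier theorem about hyperlogics is used, not even the
hardness of HyperLTL satisfiability.

First, we observe that temporal operators and contexts never change the
quantified traces. They only change pointers and the current context, which
together fit into one natural number. So the semantics is a first-order
definition over numbers and traces. Countable models exist by the
L\"owenheim--Skolem theorem, and the upper bounds follow by letting the trace
variables range over indices or over runs. No normal form is required.

Second, we do not implement multiplication in temporal logic at all, because
one existential set quantifier defines it from addition. In turn, $a+b=c$ says
that $b\le c$ and that the intervals $[1,a]$ and $[b+1,c]$ are equally long.
Comparing these lengths takes one line with stuttering and one line with
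contexts, and the reductions for the two fragments differ in nothing else.

Third, a binary counter forces every model to contain all finite sets of
positions. With this conjunct added, the same sentence proves the lower bound
for all three problems. It has one proposition, and model-checking is hard on a
fixed system with two vertices. In~\cite{RZ26}, the system for \hltls depends
on the input.

Several ingredients are known. Representing numbers and sets by traces, adding
by a stuttering jump on an auxiliary trace, and exploiting that the trace set
of a finite system is closed are ideas we keep from~\cite{RZ26}. The last one
also appears in Mittal's work on closed models~\cite{Mit26}. For HyperLTL,
translations into first-order logic are given in~\cite{FZ17,BF25}, and
countable models in~\cite{FZ17}. Defining multiplication from addition and the
set of squares goes back to Putnam~\cite{Put57}; see Halpern~\cite{Hal91} and
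Speranski~\cite{Spe13} for the complexity of addition with set variables.
Mascle and Zimmermann~\cite{MZ20} use binary counting, in a different encoding,
to enforce large models. Our contribution is the short route that combines
these ideas.

\section{Preliminaries}

We write $\nats=\set{0,1,\dots}$ and $[m,n]=\set{i\in\nats\mid m\le i\le n}$.
Let $\ap$ and $\vars$ be nonempty finite sets of propositions and of trace
variables. Both may depend on the input, and their elements are numbered
consecutively. A \emph{trace} is a sequence $\sigma(0)\sigma(1)\cdots$ of
subsets of $\ap$. A \emph{pointed trace} $(\sigma,i)$ has, in addition, a
pointer $i\in\nats$.

A \emph{transition system} $\TS$ is a finite directed graph without dead ends,
with a nonempty set of initial vertices and a labeling of the vertices by
subsets of $\ap$. Its \emph{runs} are the infinite paths from initial vertices,
and $\Tr(\TS)$ is the set of their label sequences.

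\subsection{LTL with Past and Stuttering}\label{sec:pltl}

PLTL formulas are built from propositions with $\neg$, $\vee$, $\X$, $\U$,
$\Y$, and $\Since$. Boolean connectives have their usual meaning, and at
position $i$ of a trace $\sigma$:
\begin{itemize}
\item $p$ holds if $p\in\sigma(i)$;
\item $\X\theta$ holds if $\theta$ holds at $i+1$, and $\Y\theta$ holds if
$i>0$ and $\theta$ holds at $i-1$;
\item $\theta_1\U\theta_2$ holds if $\theta_2$ holds at some $j\ge i$ and
$\theta_1$ at all $k$ with $i\le k<j$;
\item $\theta_1\Since\theta_2$ holds if $\theta_2$ holds at some $j\le i$ and
$\theta_1$ at all $k$ with $j<k\le i$.
\end{itemize}
For a finite set $\Gamma$ of PLTL formulas, the \emph{proper
$\Gamma$-changepoints} of $\sigma$ are $0$ and all $i>0$ such that some formula
in $\Gamma$ has different truth values at $i-1$ and $i$. The
\emph{$\Gamma$-changepoints} are the proper ones and, if there is a last proper
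one, all positions after it. In particular, every position is an
$\emptyset$-changepoint.

\subsection{Generalized HyperLTL with Stuttering and Contexts}

The formulas of \ghltl are
\[
\phi::=p_x\mid\neg\phi\mid\phi\vee\phi\mid\exists x.\phi\mid\ang{C}\phi\mid
\X_\Gamma\phi\mid\phi\U_\Gamma\phi\mid\Y_\Gamma\phi\mid\phi\Since_\Gamma\phi
\]
with $p\in\ap$, $x\in\vars$, a \emph{context} $\emptyset\ne C\subseteq\vars$,
and a \emph{label} $\Gamma$ as above. We omit empty labels, and derive
$\forall$, $\wedge$, $\to$, $\leftrightarrow$, $\F$ (eventually), and $\G$
(always) as usual.

An \emph{assignment} $\Pi$ is a partial map from $\vars$ to pointed traces. Its
\emph{$(\Gamma,C)$-successor} moves the pointer of every
$x\in C\cap\nm{Dom}(\Pi)$ to the nearest strictly later $\Gamma$-changepoint of
its trace, and leaves everything else alone. Its
\emph{$(\Gamma,C)$-predecessor} uses the nearest strictly earlier changepoints
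instead, and is undefined if one of the pointers to be moved is
$0$.\footnote{Conventions for when predecessors exist vary,
see~\cite[footnote~1]{RZ26}. Requiring also that all pointers be positive, or
that $C\subseteq\nm{Dom}(\Pi)$, adds one conjunct to the formula
$\nm{prev}_\Gamma$ below and affects nothing else.}
For a set $\LL$ of traces, the relation $(\LL,\Pi,C)\models\phi$ is defined by
the Boolean clauses and the following ones.
\begin{itemize}
\item $p_x$ holds if $\Pi(x)=(\sigma,i)$ with $p\in\sigma(i)$.
\item $\exists x.\psi$ holds if $(\LL,\Pi[x\mapsto(\sigma,0)],C)\models\psi$
for some $\sigma\in\LL$.
\item $\ang{D}\psi$ holds if $(\LL,\Pi,D)\models\psi$.
\item $\X_\Gamma\psi$ holds if $\Pi$ has a $(\Gamma,C)$-successor $\Pi'$ with
$(\LL,\Pi',C)\models\psi$.
\item $\psi_1\U_\Gamma\psi_2$ holds if there is a sequence
$\Pi=\Pi_0,\dots,\Pi_n$ with $n\ge0$, each member being the
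$(\Gamma,C)$-successor of the previous one, such that
$(\LL,\Pi_n,C)\models\psi_2$ and $(\LL,\Pi_m,C)\models\psi_1$ for all $m<n$.
\item $\Y_\Gamma$ and $\Since_\Gamma$ are defined like $\X_\Gamma$ and
$\U_\Gamma$, with predecessors for successors.
\end{itemize}
A nonempty $\LL$ is a \emph{model} of a sentence $\phi$, written
$\LL\models\phi$, if $(\LL,\emptyset,\vars)\models\phi$. We abbreviate
$\Tr(\TS)\models\phi$ to $\TS\models\phi$. \emph{Satisfiability} asks whether a
given sentence $\phi$ has a model, \emph{finite-state satisfiability} whether
$\TS\models\phi$ for some $\TS$, and \emph{model-checking} whether
$\TS\models\phi$ for a given $\TS$.

The sentences of \hltls and \hltlc are in prenex normal form and have no past
operators, not even in labels. Moreover, \hltls has no operator $\ang{C}$, and
\hltlc has only empty labels. So it suffices to prove upper bounds for \ghltl
and lower bounds for these two fragments.

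\subsection{Arithmetic}

Second-order arithmetic is the logic of $(\nats,+,\cdot,<,\in)$ with
quantifiers over numbers (lower case) and sets of numbers (upper case). Its
formulas are strings built with $\neg$, $\vee$, and $\exists$. \emph{Truth in
second-order arithmetic} is the set of its true sentences. A
\emph{$\Sigma_1^1$-formula} has the form $\exists Z_1\cdots\exists Z_k.\psi$,
where $\psi$ has no set quantifiers, and $\Sigma_1^1$ is the class of subsets
of $\nats$ that such formulas define. We use the definable constants $0$ and
$1$, and write a number $n$ as a term of size $O(\log n)$. We need two
classical facts (see, e.g.,~\cite{Rog87}).
\begin{itemize}
\item[(F1)] Finite objects, such as tuples and finite sequences, can be coded
by numbers so that all computable relations and functions on them are
first-order definable in $(\nats,+,\cdot,<)$. We identify such objects with
their codes.
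\item[(F2)] The set of true $\Sigma_1^1$-sentences is in $\Sigma_1^1$. (Guess
one set coding $Z_1,\dots,Z_k$ and a set of first-order sentences about them.
Then state that the latter obeys Tarski's truth conditions and contains
$\psi$.)
\end{itemize}

\section{Countable Models for \ghltl}

In this section, we present the translation behind all upper bounds. For a
nonempty set $\LL$ of traces, let $\MM_\LL$ be the two-sorted structure that
consists of $(\nats,+,\cdot,<)$, the set $\LL$, and the relations
\[
P_p=\set{(\sigma,i)\in\LL\times\nats\mid p\in\sigma(i)}\qquad(p\in\ap).
\]
Equality of traces is not primitive: it abbreviates
$\forall i.\bigwedge_p(P_p(x,i)\leftrightarrow P_p(y,i))$.

\begin{lem}\label{lem:fo}
From a \ghltl sentence $\phi$, one can compute in polynomial time a first-order
sentence $\fo(\phi)$ such that, for all nonempty $\LL$, we have
$\LL\models\phi$ if and only if $\MM_\LL\models\fo(\phi)$.
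\end{lem}

\begin{proof}
The clauses in Section~\ref{sec:pltl} are first-order. Unfolding them gives,
for each PLTL formula $\theta$, a formula $[\theta](x,i)$ saying that $\theta$
holds at position $i$ of $x$. Hence, the following formulas define proper
changepoints, changepoints, and the absence of changepoints between two
positions:
\begin{align*}
\nm{pcp}_\Gamma(x,i)&:= i=0\vee\exists j.\ j+1=i\wedge
 \textstyle\bigvee_{\theta\in\Gamma}
 \big([\theta](x,i)\leftrightarrow\neg[\theta](x,j)\big),\\
\nm{cp}_\Gamma(x,i)&:=\nm{pcp}_\Gamma(x,i)\vee
 \forall j>i.\ \neg\nm{pcp}_\Gamma(x,j),\\
\nm{gap}_\Gamma(x,i,j)&:= i<j\wedge
 \forall k.\ \big(i<k<j\to\neg\nm{cp}_\Gamma(x,k)\big).
\end{align*}

A \emph{state} $s$ consists of a context and a partial map $x\mapsto s(x)$ from
variable names to pointers. It is a finite object, and thus a number. A
variable is \emph{active} in $s$ if it belongs to both the context and the
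domain. We write $s\sim t$ if $s$ and $t$ are states that have the same context
and domain and differ at most in the pointers of active variables. The state
$s[x\mapsto0]$ results from setting the pointer of $x$ to $0$, and $s[D]$ from
replacing the context by $D$. All these notions are computable, so by (F1) they
have fixed first-order definitions. Let
\begin{align*}
\nm{next}_\Gamma(s,t)&:= s\sim t\wedge\textstyle\bigwedge_{x\in\vars}
 \big(x\text{ active in }s\to
 \nm{cp}_\Gamma(x,t(x))\wedge\nm{gap}_\Gamma(x,s(x),t(x))\big),\\
\nm{prev}_\Gamma(s,t)&:= s\sim t\wedge\textstyle\bigwedge_{x\in\vars}
 \big(x\text{ active in }s\to
 \nm{cp}_\Gamma(x,t(x))\wedge\nm{gap}_\Gamma(x,t(x),s(x))\big).
\end{align*}
The translation $[\psi](s)$ of a \ghltl formula $\psi$ commutes with $\neg$ and
$\vee$, and
\begin{align*}
[p_x](s)&:= s(x)\text{ is defined}\wedge P_p(x,s(x)),\\
[\exists x.\psi](s)&:=\exists x.\ [\psi](s[x\mapsto0]),\\
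[\ang{D}\psi](s)&:=[\psi](s[D]),\\
[\X_\Gamma\psi](s)&:=\exists t.\ \nm{next}_\Gamma(s,t)\wedge[\psi](t),\\
[\psi_1\U_\Gamma\psi_2](s)&:=\exists(r_0,\dots,r_n).\ r_0=s\wedge[\psi_2](r_n)
 \wedge\forall m<n.\ \big(\nm{next}_\Gamma(r_m,r_{m+1})\wedge[\psi_1](r_m)\big).
\end{align*}
The sequence $(r_0,\dots,r_n)$ is quantified as a single number. For
$\Y_\Gamma$ and $\Since_\Gamma$, replace $\nm{next}_\Gamma$ by
$\nm{prev}_\Gamma$.

A valuation $\nu\colon\vars\to\LL$ and a state $s$ with context $C$ describe
the assignment $\Pi$ that maps each $x$ in the domain of $s$ to
$(\nu(x),s(x))$. Under $\nu$, the formulas $\nm{next}_\Gamma(s,t)$ and
$\nm{prev}_\Gamma(s,t)$ say that $t$ has context $C$ and describes the
$(\Gamma,C)$-successor and $(\Gamma,C)$-predecessor of $\Pi$, respectively.
Each clause of the translation therefore repeats the corresponding clause of
the semantics. By induction on $\psi$, the formula $[\psi](s)$ holds in
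$\MM_\LL$ under $\nu$ if and only if $(\LL,\Pi,C)\models\psi$. So we take
\[
\fo(\phi):=\exists x_1\cdots\exists x_k.\ [\phi](s_0),
\]
where $\vars=\set{x_1,\dots,x_k}$ and $s_0$ has empty domain and context
$\vars$.

Each clause, including those for PLTL, uses the translation of each immediate
subformula once, and $\nm{next}_\Gamma$ and $\nm{prev}_\Gamma$ have polynomial
size. Thus, the running time is polynomial in the length of $\phi$.
\end{proof}

The next remark is needed only to match the size measure of~\cite{RZ26}, which
counts distinct subformulas.

\begin{rem}
Lemma~\ref{lem:fo} also holds if $\phi$ is given with shared subformulas. Read
$[\psi](e)$ as $\exists s'.\,s'=e\wedge\exists s.\,s=s'\wedge[\psi](s)$, and
treat the position argument of $[\theta]$ likewise. Then $\fo(\phi)$ is
computed in shared form in polynomial time.

A standard device (cf.~\cite{FR79}) turns it into a short string. Express it
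using atoms and the constructs $\neg\chi\vee\neg\chi'$ and
$\exists v.\neg\chi$, whose \emph{children} are $\chi,\chi'$ and $\chi$,
respectively. List the resulting nodes as $\chi_1,\dots,\chi_m$, children
first, and let the tuples $\bar u,\bar w$ range over valuations of all their
variables. A case distinction on $j$ gives two formulas of polynomial length:
$A(j,\bar u)$ says that $\chi_j$ is an atom that is true under $\bar u$, and
$B(j,\bar u,k,\bar w)$ says that $\chi_k$ is a child of $\chi_j$ and that
$\bar w$ agrees with $\bar u$, except possibly at $v$ if
$\chi_j=\exists v.\neg\chi_k$. Let $W_0$ be false and
\[
W_{d+1}(j,\bar u):=A(j,\bar u)\vee\exists k\,\exists\bar w.\
B(j,\bar u,k,\bar w)\wedge\neg W_d(k,\bar w).
\]
By induction on $d$, the formula $W_d(j,\bar u)$ is equivalent to
$\chi_j(\bar u)$ for $1\le j\le d$. So $\exists\bar u.\,W_m(m,\bar u)$ is
equivalent to $\fo(\phi)$, and it has polynomial length.
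\end{rem}

\begin{thm}\label{thm:countable}
Every model of a \ghltl sentence $\phi$ contains a countable model of $\phi$.
\end{thm}

\begin{proof}
Let $\LL\models\phi$. By the downward L\"owenheim--Skolem theorem, $\MM_\LL$
has a countable elementary substructure that contains $\nats$ and at least one
trace. It is of the form $\MM_{\LL'}$ with $\LL'\subseteq\LL$, and
$\LL'\models\phi$ by Lemma~\ref{lem:fo}.
\end{proof}

\section{Arithmetic in \hltls and \hltlc}

In this section, we present the translation behind all lower bounds. We begin
by disposing of multiplication, using the classical argument via squares.

\begin{lem}\label{lem:squares}
From a sentence $\phi$ of second-order arithmetic, one can compute in
polynomial time an equivalent sentence $\phi^+$ whose atoms all have the form
$x+y=z$ or $x\in Z$. If $\phi$ is a $\Sigma_1^1$-sentence, then so is $\phi^+$.
\end{lem}

\begin{proof}
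Nested terms can be flattened with number quantifiers, and $0$, $1$, $=$, and
$<$ are first-order definable from the relation $x+y=z$. So we only have to
remove atoms $x\cdot y=z$. Let $S$ be a fresh set variable. Writing $2x$ for
$x+x$, let $\nm{sq}(x,y)$ say that $y$ and $y+2x+1$ are in $S$ and no number
strictly between them is. Let
\[
\delta:=\nm{sq}(0,0)\wedge\forall x\,\forall y.\
\big(\nm{sq}(x,y)\to\nm{sq}(x+1,\,y+2x+1)\big).
\]
If $S$ is the set of squares, then $\nm{sq}(x,y)$ is equivalent to $y=x^2$, as
the distance from $k^2$ to the next square is $2k+1$. So $\delta$ holds.
Conversely, $\delta$ implies $\nm{sq}(k,k^2)$ for all $k$ by induction, which
means that $S$ is the set of squares. Now replace each atom $x\cdot y=z$ by
\[
\exists v\,\exists w.\ \nm{sq}(x,v)\wedge\nm{sq}(y,w)\wedge
\nm{sq}(x+y,\,v+w+2z).
\]
Finally, add $\delta$ as a conjunct behind the leading existential set
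quantifiers (if any), and put $\exists S$ in front.
\end{proof}

For the lower bounds, we let $\ap=\set{p}$. They carry over to larger $\ap$,
since erasing the other propositions from a model or a transition system does
not affect a sentence that mentions only $p$. We identify a trace with the set
of positions at which $p$ holds, so $2^\nats$ is the set of all traces. A set
$\LL\subseteq2^\nats$ is \emph{rich} if it contains every finite subset of
$\nats$.

The number $n$ is represented by the trace $[0,n]$. To add, we use
\[
\nm{add}(x,y,z):=\G(p_y\to p_z)\wedge\exists u.\
\G\big(p_u\leftrightarrow(p_z\wedge\neg p_y)\big)\wedge\nm{len}(x,u),
\]
where $u$ is fresh and
\[
\nm{len}(x,u):=
\begin{cases}
\X_{\set{\neg p\wedge\F p}}\G(p_x\leftrightarrow p_u)&\text{for \hltls,}\\[2pt]
\X\ang{\set{u}}\big((\neg p_u)\U\ang{\set{x,u}}\G(p_x\leftrightarrow p_u)\big)
&\text{for \hltlc.}
\end{cases}
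\]

\begin{lem}\label{lem:add}
Let $\LL$ be rich, and let $\Pi$ map the (not necessarily distinct) variables
$x,y,z$ to $[0,a],[0,b],[0,c]$, each with pointer $0$. For both versions of
$\nm{len}$, we have $(\LL,\Pi,\vars)\models\nm{add}(x,y,z)$ if and only if
$a+b=c$.
\end{lem}

\begin{proof}
The first conjunct says $b\le c$. So assume this and let $d=c-b$. The second
conjunct holds exactly for $u=[b+1,c]$, which is in $\LL$. With
$w_n=\set{p}^n\emptyset^\omega$, the traces of $x$ and $u$ are
\[
\set{p}\,w_a\qquad\text{and}\qquad\emptyset^{b+1}\,w_d.
\]
It remains to show that $\nm{len}(x,u)$ holds if and only if $a=d$. Note that
$\G(p_x\leftrightarrow p_u)$ tests whether the suffixes at the two pointers are
equal.

\emph{Stuttering.} The formula $\neg p\wedge\F p$ holds nowhere on $x$. So all
positions of $x$ are changepoints, and the next operator leads to position $1$,
with suffix $w_a$. If $d>0$, then on $u$ the formula holds exactly at
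$0,\dots,b$, and the next operator leads to position $b+1$, with suffix $w_d$.
If $d=0$, then every suffix of $u$ is $w_d$. In both cases, the test is
$w_a=w_d$.

\emph{Contexts.} The next operator leads to the suffixes $w_a$ and
$\emptyset^b w_d$. The until formula says that deleting some leading letters
$\emptyset$ from the latter yields the former. This preserves the number of
letters $\set{p}$, so it implies $a=d$. Conversely, if $a=d$, delete $b$
letters.
\end{proof}

Next, we enforce richness by the sentence
\[
\alpha:=(\exists x.\G\neg p_x)\wedge\forall x.\exists y.\ \Big((\G p_x)\vee
\big((p_x\wedge\neg p_y)\U
(\neg p_x\wedge p_y\wedge\X\G(p_x\leftrightarrow p_y))\big)\Big).
\]

\begin{lem}\label{lem:rich}
The set $2^\nats$ is a model of $\alpha$, and every model of $\alpha$ is rich.
\end{lem}

\begin{proof}
The disjunct $\G p_x$ holds exactly for $x=\nats$. For any other $x$, let $m$
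be the least number not in $x$. The until formula holds if and only if
$y=\set{m}\cup\set{i\in x\mid i>m}$. Hence $2^\nats\models\alpha$. If $x$ is
finite, then $\sum_{i\in y}2^i=1+\sum_{i\in x}2^i$. So a model contains the
binary representation of $0$ and, with that of $n$, also that of $n+1$. These
are all the finite sets.
\end{proof}

Putting the three lemmata together yields the reduction.

\begin{lem}\label{lem:H}
For each of \hltls and \hltlc, one can compute in polynomial time, from a
sentence $\phi$ of second-order arithmetic, a sentence $H(\phi)$ of that logic
over $\set{p}$ such that:
\begin{enumerate}
\item[(1)] $2^\nats\models H(\phi)$ if and only if $\phi$ is true.
\item[(2)] Every model of $H(\phi)$ is rich.
\item[(3)] If $\phi$ is a $\Sigma_1^1$-sentence and $H(\phi)$ has a model, then
$\phi$ is true.
\end{enumerate}
\end{lem}

\begin{proof}
We use the number and set variables of $\phi^+$ as trace variables. Let $\hyp$
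commute with $\neg$ and $\vee$, and let
\begin{align*}
\hyp(x+y=z)&:=\nm{add}(x,y,z),&
\hyp(\exists x.\psi)&:=\exists x.\ p_x\wedge(p_x\U\G\neg p_x)\wedge\hyp(\psi),\\
\hyp(x\in Z)&:=\F(p_x\wedge\neg\X p_x\wedge p_Z),&
\hyp(\exists Z.\psi)&:=\exists Z.\ \hyp(\psi).
\end{align*}
Each $\hyp(\psi)$ is evaluated in the context $\vars$ with all pointers at $0$.
The guard $p_x\wedge(p_x\U\G\neg p_x)$ holds exactly on the traces $[0,n]$, and
on $[0,n]$ the formula $p_x\wedge\neg\X p_x$ holds exactly at position $n$.
With Lemma~\ref{lem:add}, induction on subformulas therefore gives, for every
rich $\LL$:
\begin{equation}\label{eq:star}
\LL\models\hyp(\phi^+)\iff
\phi^+\text{ is true when its set quantifiers range over }\LL.\tag{$*$}
\end{equation}
In $\alpha\wedge\hyp(\phi^+)$, no quantifier is below a temporal or context
operator, and there are no past operators. So, after renaming bound variables
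apart, the classical prenex rules turn it into a sentence $H(\phi)$ of the
desired fragment with the same models.

Claims (1) and (2) follow from \eqref{eq:star} and Lemmata~\ref{lem:squares}
and~\ref{lem:rich}. For (3), let $\LL\models H(\phi)$ and
$\phi^+=\exists Z_1\cdots\exists Z_k.\psi$, where $\psi$ has no set
quantifiers. By (2) and \eqref{eq:star}, some sets $Z_1,\dots,Z_k\in\LL$
satisfy $\psi$. Thus $\phi^+$ is true, and so is $\phi$.
\end{proof}

\section{\ghltl Satisfiability}

We now apply the two translations to the three problems. For satisfiability,
trace variables become indices into a countable model.

\begin{thm}\label{thm:sat}
For each of \ghltl, \hltls, and \hltlc, satisfiability is
$\Sigma_1^1$-complete under polynomial-time reductions. Hardness holds with one
proposition.
\end{thm}

\begin{proof}
A set $Z\subseteq\nats$ describes the traces $\sigma_0,\sigma_1,\dots$ with
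$\sigma_n(i)=\set{p\in\ap\mid(n,i,p)\in Z}$, and every nonempty countable set
of traces is listed by some $Z$. In $\fo(\phi)$, turn the trace variables into
number variables, replace $P_p(x,i)$ by $(x,i,p)\in Z$, and put $\exists Z$ in
front. Repetitions in the list are harmless, as traces are accessed only
through the relations $P_p$. By Lemma~\ref{lem:fo} and
Theorem~\ref{thm:countable}, the resulting $\Sigma_1^1$-sentence is true if and
only if $\phi$ is satisfiable. As it is computable from $\phi$, (F1) and (F2)
give the upper bound.

For the lower bound, let the $\Sigma_1^1$-formula $\psi(x)$ define
$A\subseteq\nats$. By Lemma~\ref{lem:H}(1) and (3), we have $n\in A$ if and
only if $H(\psi(n))$ is satisfiable. This sentence is computable in time
polynomial in the binary length of $n$.
\end{proof}

\section{Model-Checking \ghltl}

For model-checking, trace variables become runs. Let $\Tall$ be the transition
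system with two vertices, labeled $\emptyset$ and $\set{p}$, in which both
vertices are initial and all four edges are present. Then
$\Tr(\Tall)=2^\nats$.

\begin{thm}\label{thm:mc}
For each of \ghltl, \hltls, and \hltlc, model-checking and truth in
second-order arithmetic reduce to each other in polynomial time. Hardness holds
for the fixed system $\Tall$.
\end{thm}

\begin{proof}
Code a transition system by the number $t$ whose binary expansion is its
description, and a run $v_0v_1\cdots$ by the set
$\set{(i,v_i)\mid i\in\nats}$. By (F1), a fixed formula $\nm{run}(t,R)$ says
that $R$ is the graph of a function on $\nats$ whose first value is an initial
vertex of $t$ and whose consecutive values are joined by edges of $t$. In
$\fo(\phi)$, replace
\begin{itemize}
\item each trace quantification $\exists x.\chi$ by
$\exists R_x.\ \nm{run}(t,R_x)\wedge\chi$, and
\item each atom $P_p(x,i)$ by
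$\exists v.\ (i,v)\in R_x\wedge\text{``$p$ is in the label of $v$ in $t$''}$,
\end{itemize}
with fresh variables $t$ and $v$. Call the result $\ar_\phi(t)$. By
Lemma~\ref{lem:fo}, if $t$ codes $\TS$, then $\ar_\phi(t)$ is true if and only
if $\TS\models\phi$. Substituting the code of the given system for $t$ yields
the upper bound.

The lower bound is Lemma~\ref{lem:H}(1): a sentence $\phi$ of arithmetic is
true if and only if $\Tall\models H(\phi)$.
\end{proof}

\section{\ghltl Finite-state Satisfiability}

The last problem needs no further construction.

\begin{thm}\label{thm:fss}
For each of \ghltl, \hltls, and \hltlc, finite-state satisfiability and truth
in second-order arithmetic reduce to each other in polynomial time. Hardness
holds with one proposition.
\end{thm}

\begin{proof}
A \ghltl sentence $\phi$ is finite-state satisfiable if and only if
\[
\exists t.\ \text{``$t$ codes a transition system''}\wedge\ar_\phi(t)
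\]
is true, which gives the upper bound.

Now let $\phi$ be a sentence of arithmetic. If $\phi$ is true, then
$\Tall\models H(\phi)$. Conversely, let $\TS\models H(\phi)$, and let $\sigma$
be any trace. By Lemma~\ref{lem:H}(2), $\Tr(\TS)$ is rich, so every nonempty
finite prefix of $\sigma$ labels a path from an initial vertex. These paths
form an infinite, finitely branching forest with finitely many roots. By
K\H{o}nig's lemma, $\sigma$ labels a run. Hence $\Tr(\TS)=2^\nats$, and $\phi$
is true by Lemma~\ref{lem:H}(1).
\end{proof}

\section{Conclusion}

We have reproved the classification of Regaud and Zimmermann for \ghltl,
\hltls, and \hltlc with one translation in each direction. The upper bounds use
only that the semantics is first-order over numbers and traces. The lower
bounds use only HyperLTL and the formula $\nm{len}$. In particular, one
proposition and the single operator $\X_{\set{\neg p\wedge\F p}}$, never placed
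below another temporal operator, already make model-checking as hard as truth
in second-order arithmetic.

\end{document}
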